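# The best submodular penalty for a domain is its totally positive maximum-likelihood fit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothed ordered weighted ℓ₁ (SOWL) norms, and more generally ℓ₂ relaxations of submodular functions, form a very large family of tractable regularizers. We determine which member is best for a given domain, and how well it performs, in proximal denoising and under Gaussian measurements. Our main theorem shows that the risk profiles of these norms are, to first order, twice the code lengths of totally positive (MTP₂) distributions on supports. If supports are drawn from any law π, the best norm can therefore be read off from the totally positive maximum-likelihood fit to π. When the entropy $H(\pi)$ is large compared with the mean support size, its risk is asymptotic to $2H(\pi)+2\,\mathrm{KL}(\pi\,\|\,\mathrm{MTP}_2)$. We also show that the Bayes risk under least favorable amplitudes is asymptotic to $2H(\pi)$. So for every totally positive law, including every ferromagnetic Ising model, a polynomial-time convex estimator attains the optimal constant in this regime. Finally, we give two tight worst-case comparisons in dimension $d$. Submodularity can cost a factor of order $\log d$, and smoothing can gain a factor of order $\log\log d$ over the best Lovász extension.

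## 1 Introduction

The nonzero coordinates of a sparse signal often form groups, trees or spatial clusters, and a regularizer should exploit this. The basic test of a regularizer Ω is the denoising problem

$$\mathrm{prox}_\Omega(y)=\operatorname*{argmin}_{v\in\mathbb R^d}\ \tfrac12\|y-v\|^2+\Omega(v),\qquad y=w+\varepsilon,\quad \varepsilon\sim\mathcal N(0,I_d).$$

Sankaran, Bach and Bhattacharyya [1] viewed ordered weighted ℓ₁ (OWL) norms [2, 3] as Lovász extensions of submodular functions of the support. They proposed the corresponding ℓ₂ relaxations, the SOWL norms, and compared the two families by their denoising error. They ended by asking which submodular penalty is best for a particular domain.

We answer this question over all nondecreasing submodular functions, without restricting to the cardinality-based ones. A domain is described by the law π of the support. Our results are as follows.

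1. We give an exact formula for the risk of every ℓ₂ relaxation (Proposition 3.1). It is convex in the submodular function, so choosing the penalty is a convex problem.
2. We prove a two-way correspondence between these norms and totally positive distributions $Q$, under which the risk at a support $A$ is close to $2\log(1/Q(A))$ (Theorem 4.2). This identifies the best penalty for every domain (Corollary 4.3).
3. We find the optimal risk constant for an arbitrary domain (Theorem 5.1). The loss from using a submodular norm is, to first order, twice the Kullback–Leibler distance from π to total positivity.
4. The same formula gives the best number of Gaussian measurements for exact recovery (Theorem 5.2).
5. In the worst case, the best submodular norm is suboptimal by a factor $\Theta(\log d)$. This already happens for submatrices (Theorem 6.1).
6. The largest advantage of the best ℓ₂ relaxation over the best Lovász extension is $\Theta(\log\log d)$ (Theorem 6.2).

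**Notations.** Let $V=\{1,\dots,d\}$ and $x(B)=\sum_{i\in B}x_i$. Squares, absolute values and positive parts of vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural.

A *penalty* is a nondecreasing submodular function $F$ with $F(\emptyset)=0$. Its restriction to $A$ is $F|_A$. Its contraction is the penalty $(F/A)(B)=F(A\cup B)-F(A)$ on $V\setminus A$. Its polymatroid is $P(F)=\{x\ge0: x(B)\le F(B)\ \forall B\}$, and its Lovász extension is $f(\eta)=\int_0^\infty F(\{\eta>u\})\,du$ for $\eta\geq 0$.

For a law π on subsets of $V$, we write $H(\pi)$ for its entropy and $k=\mathbb E_\pi|A|$, which we assume positive.

## 2 Related Work: submodular norms, code lengths, and total positivity

A penalty $F$ has two standard relaxations [4, 5, 6]:

$$\Omega_F(w)=\frac12\inf_{\eta>0}\Big\{\sum_i\frac{w_i^2}{\eta_i}+f(\eta)\Big\},\qquad \Omega^\infty_F(w)=f(|w|).\tag{1}$$

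They are the support functions of $K_F=\{s:s^2\in P(F)\}$ and $K_F^\infty=\{s:|s|\in P(F)\}$. Both are norms if $F$ is positive on singletons, and seminorms otherwise. If $F$ depends only on cardinality, they are SOWL and OWL. Their proximal operators can be computed in polynomial time from an oracle for $F$. Since $\Omega_{tF}=\sqrt t\,\Omega_F$, we absorb the regularization parameter into $F$.

The statistical results of [4, 5] are upper bounds for a given $F$, and they do not compare different penalties. Sharp constants are known for special structures. For unstructured sparsity the minimax risk is asymptotic to $2k\log(d/k)$ [8], and SLOPE attains it adaptively [9]. Optimal OWL weights, and general symmetric penalties including SOWL, are studied in the proportional regime in [10, 11]. Symmetric penalties cannot use information about which variables occur together.

**Code lengths.** For any distribution $Q$ on supports, model selection attains risk $O(|A|+\log(1/Q(A)))$ [12], and exponential weighting attains $|A|+4\log(1/Q(A))$ [13]. Related bounds underlie structured sparsity in regression [14, 15], and there are convex versions for listed families of groups [16]. In general these procedures range over exponentially many supports.

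**Total positivity.** Log-supermodular distributions are classical [17]. Their maximum-likelihood theory is developed in [18], and they are used as probabilistic counterparts of submodular minimization in [19]. Group weights are learned through a probabilistic model in [20]. Our converse uses the bound on a partition function by a randomly perturbed maximum, due to [21, 22] and used in [23] to fit log-supermodular models. To our knowledge, these fits have not previously been shown to determine the optimal risk of a class of norms.

## 3 Risk as a function of the support

For a seminorm Ω, define

$$\mathcal R_\Omega(A)=\sup_{\mathrm{supp}(w)\subseteq A}\mathbb E\|\mathrm{prox}_\Omega(w+\varepsilon)-w\|^2,\qquad \mathcal R_\Omega(\pi)=\mathbb E_{A\sim\pi}\mathcal R_\Omega(A).$$

The risk $\mathcal R_\Omega(A)$ is nondecreasing in $A$. We write $\mathcal R_F$ and $\mathcal R_F^\infty$ for the risks of the two relaxations in (1).

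Oymak and Hassibi [7] proved that, for every finite convex Ω, the normalized mean squared error (NMSE)

$$\sigma^{-2}\,\mathbb E\|\mathrm{prox}_{\sigma\Omega}(w+\sigma\varepsilon)-w\|^2$$

has supremum $\mathbb E\,\mathrm{dist}^2(\varepsilon,\partial\Omega(w))$ over $\sigma>0$, approached as $\sigma\to0$. By homogeneity, and continuity of the risk in $w$,

$$\mathcal R_\Omega(A)=\sup_{\mathrm{supp}(w)=A}\mathbb E\,\mathrm{dist}^2(\varepsilon,\partial\Omega(w)).\tag{2}$$

Every subgradient $s$ at $w$ satisfies $\langle s,w\rangle=\Omega(w)$. Hence

$$\mathcal R_\Omega(\mathrm{supp}(w))\ge\Omega(w)^2/\|w\|^2\qquad(w\neq0).\tag{3}$$

**Proposition 3.1.** *Let $U$ be uniform on $(0,1)$ and independent of ε. For every penalty $F$ and every $w$ with support $A$,*

$$\mathcal R_F(A)=\mathbb E\,\mathrm{dist}^2(\varepsilon,\partial\Omega_F(w))=|A|+F(A)+\mathbb E\max_{B\subseteq V\setminus A}\Big\{\|\varepsilon_B\|^2-\frac{(F/A)(B)}{U^2}\Big\}.\tag{4}$$

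*The last term equals $\mathbb E\,\mathrm{dist}^2(\varepsilon_{V\setminus A},K_{F/A})$.*

*Proof.* See Appendix A. □

**Discussion.**

1. The low-noise NMSE of $\Omega_F$ is the same at all signals with a given support. For this criterion, a distribution of signals matters only through π.
2. Formula (4) is convex in $F$. For $F=\sum_j\alpha_jF_j$, a stochastic subgradient in $\alpha_j$ is $F_j(A)-U^{-2}(F_j/A)(\hat B)$, where $\hat B$ attains the maximum. It costs one submodular minimization.
3. If π is exchangeable, averaging $F$ over permutations cannot increase the risk. Cardinality-based penalties, which give SOWL, are then exactly optimal among all ℓ₂ relaxations.

## 4 Totally positive codes - Definition and Main Theorem

**Definition 4.1.** *Let $\mathcal T$ be the set of strictly positive distributions $Q$ on subsets of $V$ such that*

$$Q(A\cup B)\,Q(A\cap B)\ge Q(A)\,Q(B)\quad\text{for all }A,B.$$

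*Equivalently, the code length $L_Q=\log(1/Q)$ is submodular. The totally positive entropy of π is*

$$H^+(\pi)=\inf_{Q\in\mathcal T}\mathbb E_\pi L_Q(A)=H(\pi)+\inf_{Q\in\mathcal T}\mathrm{KL}(\pi\|Q).$$

The infimum is population maximum likelihood over $\mathcal T$.

**Theorem 4.2. (Risk and code length).** *Let $m\ge5$ be an integer and $\theta=1-1/m$.*

1. *Given $Q\in\mathcal T$, put*
$$G(B)=\min_{C\supseteq B}\{L_Q(C)+|C|\log m\},\qquad F(B)=\frac2\theta\big(G(B)-G(\emptyset)\big)+2|B|\log m.\tag{5}$$
*Then $F$ is a penalty, $\Omega_F$ is a norm, and for every $A\subseteq V$,*
$$\mathcal R_F(A)\le2\Big(1+\frac3m\Big)L_Q(A)+6|A|\log m.$$

2. *Conversely, given any penalty $F$, put*
$$Q(B)\propto\exp\Big(-\frac{F(B)}{2\theta^3}-3|B|\log m\Big).\tag{6}$$
*Then $Q\in\mathcal T$, and for every $A\subseteq V$,*
$$\mathcal R_F(A)\ge2\Big(1-\frac4m\Big)L_Q(A)-6|A|\log m.$$

*Proof.* See Appendix B. □

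**Corollary 4.3. (The best penalty).** *For every $d$ and every π,*

$$\Big|\inf_F\mathcal R_F(\pi)-2H^+(\pi)\Big|\le11\,k\log\Big(5+\frac{H^+(\pi)}k\Big).$$

*In particular, $\inf_F\mathcal R_F(\pi)$ is always within universal constant factors of $k+H^+(\pi)$. It equals $(2+o(1))H^+(\pi)$ when $H^+(\pi)/k\to\infty$. The upper bounds are achieved by applying (5) to near-optimal fits $Q$.*

*Proof.* Average both parts of Theorem 4.2 over π, with $m=\max\{5,\lceil H^+(\pi)/k\rceil\}$. The error is at most $8k+6k\log m\le11k\log m$. For the statement on constant factors, also use $\mathcal R_F(\pi)\ge k$, which follows from (4). □

**Discussion.**

1. Theorem 4.2 holds support by support. It therefore also determines the best worst-case risk over a list of supports, with $\inf_Q\max_AL_Q(A)$ in place of $H^+$ and the largest support size in place of $k$.
2. Construction (5) does not need the normalizing constant of $Q$, and evaluating $G$ is a submodular minimization. The estimator thus runs in polynomial time given the unnormalized log-density.
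3. Exact sparsity is not required. Appendix B also shows that, for every $w\in\mathbb R^d$, the norm from (5) satisfies
$$\mathbb E\|\mathrm{prox}_{\Omega_F}(y)-w\|^2\le\min_A\Big\{\|w_{V\setminus A}\|^2+\Big(2+\frac6m\Big)L_Q(A)+6|A|\log m\Big\}.\tag{7}$$
For totally positive $Q$, this brings the coefficient 4 of [13] arbitrarily close to 2, at the cost of a larger coefficient on $|A|$. Theorem 5.1 shows that 2 is optimal.

### 4.1 Examples

1. *Unstructured sparsity.* The law $Q(A)\propto2^{-|A|}/\binom d{|A|}$ is totally positive, and (5) is then a SOWL norm. Its risk is at most $(2+6/m)|A|\log(d/|A|)+O(|A|\log m)$ for all nonempty $A$.
2. *Ferromagnetic Ising models.* Any law $Q(A)\propto\exp\big(h(A)+\sum_{\{i,j\}\subseteq A}J_{ij}\big)$ with $J_{ij}\ge0$ is totally positive. There is no condition on the graph, the fields or the temperature.
3. *Clusters in an image.* On a square dyadic grid, let $q(B)$ count the dyadic squares of side at least 2 that meet $B$, and let $Q(B)\propto16^{-q(B)}$. The function $q$ is submodular. Four bits per square give a prefix code for nonempty sets, so the normalizing constant is at most 2. A connected set of ℓ pixels meets $O(1+\ell/2^j)$ squares of side $2^j$. A support with $g\geq1$ connected components therefore has risk $O(|A|+g\log d)$, the graph-sparsity rate of [14].

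## 5 Optimality of the fitted norm

### 5.1 Comparison with all estimators

Consider all joint laws of $(A,w)$ with $A\sim\pi$, $\mathrm{supp}(w)\subseteq A$ and $\mathbb E\|w\|^2<\infty$. Let $\mathcal B(\pi)$ be the supremum of the Bayes risk $\mathbb E\|w-\mathbb E[w\mid y]\|^2$ over these laws. It is a lower bound on $\mathcal R_\Omega(\pi)$, and on the same risk for any other estimator.

**Theorem 5.1.** *For every π, we have $\mathcal B(\pi)\ge k$ and*

$$|\mathcal B(\pi)-2H(\pi)|\le6\,k^{1/4}\big(k+H(\pi)\big)^{3/4}.$$

*Consequently, along any sequence of domains with $H(\pi)/k\to\infty$,*

$$\frac{\inf_F\mathcal R_F(\pi)}{\mathcal B(\pi)}=(1+o(1))\Big(1+\frac{\inf_{Q\in\mathcal T}\mathrm{KL}(\pi\|Q)}{H(\pi)}\Big).$$

*Proof.* See Appendix C. □

In this regime, ℓ₂ relaxations attain the Bayes benchmark to first order if and only if the distance from π to $\mathcal T$ is $o(H(\pi))$. If $\pi\in\mathcal T$, they are within a universal constant of it in every regime.

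### 5.2 Gaussian design

Let $\Omega_F$ be a norm, let $w$ have support $A\ne\emptyset$, and put

$$\delta_F(A)=\mathbb E\,\mathrm{dist}^2(\varepsilon,\mathrm{cone}\,\partial\Omega_F(w)).$$

This is the statistical dimension of the descent cone. For a matrix $X$ with independent standard Gaussian entries, it locates the number of rows at which minimizing $\Omega_F(v)$ subject to $Xv=Xw$ begins to recover $w$ [25]. This program ignores the scale of $F$, so a converse must allow a different scale for each support.

**Theorem 5.2.** *For every such $F$ and every integer $m\ge5$, there is a single $Q\in\mathcal T$ such that, for all $A\ne\emptyset$,*

$$\inf_{t\ge0}\mathcal R_{tF}(A)\ge2\Big(1-\frac5m\Big)L_Q(A)-9|A|\log m.$$

*Moreover,*

$$\sqrt{\delta_F(A)}\le\inf_{t\ge0}\sqrt{\mathcal R_{tF}(A)}\le\sqrt{\delta_F(A)}+9.$$

*Hence, if $\pi(\emptyset)=0$ and $H^+(\pi)/k\to\infty$, then $\inf_F\mathbb E_\pi\delta_F(A)=(2+o(1))H^+(\pi)$.*

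*Proof.* See Appendix D. □

## 6 Worst-case comparisons

### 6.1 The price of submodularity

Suppose $k\ge1$. The Lasso penalty $F(B)=2|B|\log d$ has risk at most $k(1+2\log d)+1$, by Proposition 3.1 and the bound

$$\mathbb E(|\varepsilon_1|-\tau)_+^2\le e^{-\tau^2/2}\qquad(\tau\geq0).\tag{8}$$

Since $\mathcal B(\pi)\geq k$, submodularity costs at most a factor $2+2\log d$. A natural domain attains this order.

**Theorem 6.1.** *Let $V$ be an $N\times N$ array and let π be uniform on its $r\times r$ submatrices, so that $d=N^2$ and $k=r^2$. Let $N,r\to\infty$ with $r=N^{o(1)}$.*

1. *Uniformly over seminorms Ω for which $B\mapsto\Omega(1_B)$ is a penalty,*
$$\mathcal R_\Omega(\pi)\ge(1-o(1))\,k\log d.$$
*This class contains every $\Omega_F$, every $\Omega_F^\infty$, every overlapping group norm $\sum_g\alpha_g\|w_g\|_p$, and their sums.*
2. *$\inf_F\mathcal R_F(\pi)=(1+o(1))\,k\log d$.*
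3. *If $r=\lceil\log N\rceil$, then $\mathcal B(\pi)=O(k)$.*

*Proof.* See Appendix E. □

For submatrices, then, the best submodular penalty only halves the unstructured risk $2k\log d$.

### 6.2 The gain from smoothing

**Theorem 6.2.**

1. *Let $J\ge0$ be the least integer with $4^{J+1}\ge2\log d$. For every penalty $F$ there is a penalty $G$ such that, for all $A$,*
$$\mathcal R_G^\infty(A)\le8(J+1)\,\mathcal R_F(A)+1.$$
2. *Let $V$ consist of $N$ disjoint groups of size $k=\lceil\log N\rceil$, and let π select one group uniformly. As $N\to\infty$,*
$$\inf_F\mathcal R_F(\pi)=O(\log N),\qquad\inf_G\mathcal R^\infty_G(\pi)\ge\Big(\frac14-o(1)\Big)\log N\,\log\log N.$$

*Proof.* See Appendix F. □

The bias of Lovász extensions, which motivated SOWL, can therefore cost an unbounded factor even when the submodular function is chosen optimally. That factor is at most of order $\log\log d$.

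## 7 Conclusions

Choosing a submodular function for an ℓ₂ relaxation is, to first order, the same problem as fitting a totally positive distribution to the supports. Each nat of expected code length costs two units of risk, or two Gaussian measurements.

Three questions remain. Our sharp results do not cover strongly correlated designs. The fit over all of $\mathcal T$ is a convex program of exponential size, and we give no efficient algorithm for it. Finally, we do not know whether a Lovász extension can beat every ℓ₂ relaxation by an unbounded factor on some domain far from $\mathcal T$.

## References

[1] R. Sankaran, F. Bach, and C. Bhattacharyya. Identifying groups of strongly correlated variables through smoothed ordered weighted ℓ₁-norms. In *AISTATS*, 2017.

[2] H. D. Bondell and B. J. Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, 2008.

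[3] M. A. T. Figueiredo and R. D. Nowak. Ordered weighted ℓ₁ regularized regression with strongly correlated covariates: Theoretical aspects. In *AISTATS*, 2016.

[4] F. Bach. Structured sparsity-inducing norms through submodular functions. In *NIPS*, 2010.

[5] G. Obozinski and F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.

[6] F. Bach. Learning with submodular functions: A convex optimization perspective. *Foundations and Trends in Machine Learning*, 2013.

[7] S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 2016.

[8] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern. Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society, Series B*, 1992.

[9] W. Su and E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics*, 2016.

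[10] H. Hu and Y. M. Lu. SLOPE for sparse linear regression: Asymptotics and optimal regularization. arXiv:1903.11582, 2019.

[11] M. Celentano. Approximate separability of symmetrically penalized least squares in high dimensions: Characterization and consequences. arXiv:1906.10319, 2019.

[12] L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 2001.

[13] G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 2006.

[14] J. Huang, T. Zhang, and D. Metaxas. Learning with structured sparsity. *Journal of Machine Learning Research*, 2011.

[15] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Transactions on Information Theory*, 2010.

[16] N. Rao, B. Recht, and R. Nowak. Universal measurement bounds for structured sparse signal recovery. In *AISTATS*, 2012.

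[17] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 1971.

[18] S. Lauritzen, C. Uhler, and P. Zwiernik. Total positivity in exponential families with application to binary variables. *Annals of Statistics*, 2021.

[19] J. Djolonga and A. Krause. From MAP to marginals: Variational inference in Bayesian submodular models. In *NIPS*, 2014.

[20] N. Shervashidze and F. Bach. Learning the structure for structured sparsity. *IEEE Transactions on Signal Processing*, 2015.

[21] A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel Journal of Mathematics*, 2007.

[22] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In *ICML*, 2012.

[23] T. Shpakova and F. Bach. Parameter learning for log-supermodular distributions. In *NIPS*, 2016.

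[24] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.

[25] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 2014.

[26] R. Foygel and L. Mackey. Corrupted sensing: Novel guarantees for separating structured signals. *IEEE Transactions on Information Theory*, 2014.

[27] N. Immorlica, M. Mahdian, and V. S. Mirrokni. Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms*, 2008.

[28] S. Fujishige. *Submodular Functions and Optimization*. Elsevier, 2nd edition, 2005.

# Supplementary Material

We use three standard facts about a penalty $F$ [6, 28].

**(P1)** For $\eta\ge0$, $f(\eta)=\max_{x\in P(F)}\langle x,\eta\rangle$. The maximum is attained by the greedy vector, whose entries are the increments of $F$ along a decreasing ordering of η. Every coordinatewise maximal $x\in P(F)$ has $x(V)=F(V)$.

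**(P2)** For $t>0$, the function $F_t(B)=\min_{C\subseteq B}\{F(C)+t|B\setminus C|\}$ is a penalty, and $P(F_t)=P(F)\cap[0,t]^V$.

**(P3)** If $x\in P(F|_A)$ and $x'\in P(F/A)$, then $(x,x')\in P(F)$. Conversely, if $(x,x')\in P(F)$ and $x(A)=F(A)$, then $x'\in P(F/A)$.

## A Proof of Proposition 3.1

The two ingredients, the form of the subdifferential and the level-set decomposition, go back to [5, 6]. We prove the versions we need.

**The subdifferential.** A vector $s$ belongs to $\partial\Omega_F(w)$ exactly when $s_iw_i\ge0$ for all $i$ and $x=s^2$ maximizes $\sum_{i\in A}|w_i|\sqrt{x_i}$ over $P(F)$. This objective is strictly concave and strictly increasing in $x_A$, which ranges over $P(F|_A)$. So the maximizing $x_A$ is unique, and $x(A)=F(A)$ by (P1). By (P3),

$$\partial\Omega_F(w)=\{s^w\}\times K_{F/A},\qquad s^w\in\mathbb R^A,\quad\|s^w\|^2=F(A).\tag{9}$$

Therefore

$$\mathbb E\,\mathrm{dist}^2(\varepsilon,\partial\Omega_F(w))=|A|+F(A)+\mathbb E\,\mathrm{dist}^2(\varepsilon_{V\setminus A},K_{F/A}).$$

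This depends only on $A$, so it equals $\mathcal R_F(A)$ by (2).

**The distance.** Let $G$ be a penalty with Lovász extension $g$. By convex duality and (1),

$$\begin{aligned}
\mathrm{dist}^2(z,K_G)&=\max_v\{2\langle z,v\rangle-\|v\|^2-2\Omega_G(v)\}\\
&=\sup_{\eta\ge0}\Big\{\sum_i\frac{z_i^2\eta_i}{1+\eta_i}-g(\eta)\Big\}
=\sup_{\eta\ge0}\int_0^\infty\phi_u(\{\eta>u\})\,du,
\end{aligned}$$

where $\phi_u(B)=\|z_B\|^2/(1+u)^2-G(B)$.

Let $B_u$ be a maximizer of $\phi_u$ of least cardinality. For $u<u'$, submodularity gives

$$\phi_u(B_u\cup B_{u'})+\phi_{u'}(B_u\cap B_{u'})\ge\phi_u(B_u)+\phi_{u'}(B_{u'}).$$

So $B_u\cap B_{u'}$ maximizes $\phi_{u'}$, and hence $B_{u'}\subseteq B_u$.

It follows that for each $T$ there is an $\eta\le T$ with $\{\eta>u\}=B_u$ for almost all $u<T$. Since $\max_B\phi_u(B)\ge0$, letting $T\to\infty$ gives

$$\mathrm{dist}^2(z,K_G)=\int_0^\infty\max_B\phi_u(B)\,du=\int_0^1\max_B\{\|z_B\|^2-G(B)/t^2\}\,dt,$$

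where we substituted $t=1/(1+u)$. Taking $G=F/A$ proves (4). □

## B Proof of Theorem 4.2

For a penalty $G$, put $M_G(x)=\max_B\{x(B)-G(B)\}$. This is nonnegative and nondecreasing in $x$. Let ζ have independent standard exponential coordinates.

The first lemma gives the sharp constant. It shows that a small modular addition to the penalty makes the last term of (4) negligible.

**Lemma B.1. (Thinning).** *For every penalty $G$, every integer $n\ge1$ and every $a\ge0$,*

$$\mathbb E\,M_G\big((\zeta-a-\log n)_+\big)\le\frac1n\,\mathbb E\,M_G\big((\zeta-a)_+\big).$$

*Proof.* Let $x=(\zeta-a)_+$. Independently of ζ, assign each coordinate to one of $n$ classes $S_1,\dots,S_n$, uniformly and independently. Each $x1_{S_j}$ has the law of $(\zeta-a-\log n)_+$, because both have independent coordinates with tail $e^{-a-u}/n$ for $u\geq0$.

Since $G$ is nondecreasing, $M_G(x1_{S_j})$ is attained at some $B_j\subseteq S_j$. These sets are disjoint and $G$ is subadditive, so

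$$\sum_jM_G(x1_{S_j})\le x\Big(\bigcup_jB_j\Big)-G\Big(\bigcup_jB_j\Big)\le M_G(x).$$

Take expectations. □

**Lemma B.2.** (After [21, 22].) *For every real set function $L$,*

$$\log\sum_Be^{-L(B)}\le\mathbb E\max_B\{\zeta(B)-L(B)\}.$$

*Proof.* A standard logistic variable λ satisfies $\mathbb E\max(a,b+\lambda)=\log(e^a+e^b)$, and it is stochastically dominated by $\zeta_d$. Hence $\log(e^a+e^b)\le\mathbb E\max(a,b+\zeta_d)$.

Apply this to the two partial sums with $d\notin B$ and $d\in B$. Bound the logarithm of each partial sum by induction on $d$. Then use that a maximum of expectations is at most the expectation of the maximum. □

**Proof of part 1.** The function $G$ is nonnegative and nondecreasing. If $C$ and $C'$ attain the minima for $B$ and $B'$, then $C\cup C'$ and $C\cap C'$ are feasible for $B\cup B'$ and $B\cap B'$. So $G$ is submodular. Thus $F$ is a penalty that is positive on singletons, and $G/A$ is a penalty.

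For $B\subseteq V\setminus A$, choosing $C$ to attain $G(A\cup B)$ shows that

$$\theta\zeta(B)-G(A\cup B)\le\max_C\{\theta\zeta(C)-|C|\log m-L_Q(C)\}.$$

Since $\mathbb Ee^{\theta\zeta_i}=m$, Jensen's inequality bounds the expectation of the right side by $\log\sum_CQ(C)=0$. Therefore

$$\mathbb E\,M_{G/A}(\theta\zeta)\le G(A).$$

Next, $\mathbb P(\varepsilon_i^2/2>u)\le e^{-u}$, so we may couple the variables with $\varepsilon^2/2\le\zeta$. Using $U\le1$ and then Lemma B.1, the last term of (4) is at most

$$2\,\mathbb E\,M_{(G/A)/\theta}\big((\zeta-\log m)_+\big)\le\frac2{m\theta}\,\mathbb E\,M_{G/A}(\theta\zeta)\le\frac{2G(A)}{m\theta}.$$

Since $G(\emptyset)\ge0$ and $G(A)\le L_Q(A)+|A|\log m$, we obtain

$$\mathcal R_F(A)\le|A|+2|A|\log m+2\,\frac{m+1}{m-1}\big(L_Q(A)+|A|\log m\big).$$

For $m\ge5$, the fraction is at most $\min\{3/2,\,1+3/m\}$ and $\log m\ge1$. This proves part 1.

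**Proof of part 2.** The exponent in (6) is supermodular, so $Q\in\mathcal T$. Let $Z$ be its normalizing constant. We bound $\log Z$ by a small multiple of the risk at zero.

Restricting (4) to the event $U\ge\theta$ gives

$$\mathbb E\,M_{F/\theta^2}(\varepsilon^2)\le m\,\mathcal R_F(\emptyset).\tag{10}$$

Let φ be the standard normal density and $a=m^{-1/2}$. For $x\ge0$, we have $(x+a)^2\le x^2/\theta+1$. Hence, for $m\ge5$,

$$\mathbb P(|\varepsilon_i|>x)\ge2a\,\varphi(x+a)\ge\sqrt{\frac2{\pi em}}\;e^{-x^2/(2\theta)}\ge\frac1m\,e^{-x^2/(2\theta)},$$

where π is here the usual constant. So $(\zeta-\log m)_+$ is stochastically dominated by $\varepsilon^2/(2\theta)$.

Put $F'=F/(2\theta^3)$. Apply Lemma B.2, then Lemma B.1 with $n=m^2$ together with this domination, and finally (10):

$$\begin{aligned}
\log Z&\le\mathbb E\,M_{F'}\big((\zeta-3\log m)_+\big)\le\frac1{m^2}\,\mathbb E\,M_{F'}\Big(\frac{\varepsilon^2}{2\theta}\Big)\\
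&=\frac{\mathbb E\,M_{F/\theta^2}(\varepsilon^2)}{2\theta m^2}\le\frac{\mathcal R_F(\emptyset)}{2(m-1)}.
\end{aligned}$$

Both $F(A)$ and $\mathcal R_F(\emptyset)$ are at most $\mathcal R_F(A)$. Therefore

$$2L_Q(A)\le\Big(\theta^{-3}+\frac1{m-1}\Big)\mathcal R_F(A)+6|A|\log m\le\theta^{-4}\mathcal R_F(A)+6|A|\log m.$$

Since $1-4/m\le\theta^4\le1$, part 2 follows. □

**Proof of (7).** Let $\hat w=\mathrm{prox}_{\Omega_F}(y)$, $v=w1_A$ and $s\in\partial\Omega_F(v)$. Monotonicity of the subdifferential gives $\langle y-\hat w-s,\hat w-v\rangle\ge0$. Rearranging,

$$\|\hat w-w\|^2-\|v-w\|^2\le2\langle\varepsilon-s,\hat w-v\rangle-\|\hat w-v\|^2\le\|\varepsilon-s\|^2.$$

Minimize over $s$ and take expectations. The right side is then at most $\mathcal R_F(A)$, and part 1 applies. □

## C Proof of Theorem 5.1

Write $H=H(\pi)$, $\mathcal B=\mathcal B(\pi)$ and $T=k+H$. For a square-integrable $w$, let $y_\gamma=\sqrt\gamma\,w+\varepsilon$. Let $I(\gamma)$ be the mutual information between $w$ and $y_\gamma$, and let $e(\gamma)$ be the minimum mean squared error for estimating $w$ from $y_\gamma$. The function $e$ is nonincreasing, and by [24],

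$$2I(\gamma)=\int_0^\gamma e(u)\,du.$$

If $w_A\sim\mathcal N(0,\tau I)$, the error is $k\tau/(1+\tau)$ even when $A$ is revealed. Letting $\tau\to\infty$ gives $\mathcal B\ge k$.

**Upper bound.** We have $I(\gamma)=I(A;y_\gamma)+I(w;y_\gamma\mid A)$. The first term lies in $[0,H]$. When $A$ is known, least squares on $A$ has error $|A|/\gamma$. So for $\gamma<1$,

$$(1-\gamma)\,e(1)\le2I(1)-2I(\gamma)\le2H+k\log(1/\gamma).$$

Take $\gamma=k/(k+T)$ and use $\log(1+x)\le\frac43x^{3/4}$. This gives

$$e(1)\le2H+2k+2k\log(1+T/k)\le2H+6k^{1/4}T^{3/4}.$$

**Lower bound.** Let $X_i=1\{i\in A\}$ and $p_i=\mathbb P(X_i=1\mid X_1,\dots,X_{i-1})$. Choose

$$w_i=a_iX_i,\qquad a_i=\sqrt{2\log(1/p_i)},$$

with $a_i=0$ if $p_i=0$. The energy is $W=\mathbb E\|w\|^2=2\sum_i\mathbb E\,p_i\log(1/p_i)$. The chain rule for entropy and the bound $0\le-(1-p)\log(1-p)\le p$ give

$$2H-2k\le W\le2H.$$

Consider one scalar channel $Y=aX+\varepsilon_1$, where $X$ is Bernoulli with parameter $p=e^{-a^2/2}$. Then

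$$I(X;Y)=\frac{pa^2}2-\mathbb E\log\big(1-p+pe^{aY-a^2/2}\big).$$

Given $X=0$, the expected logarithm is at most 0 by Jensen's inequality. Given $X=1$, it is at most $\mathbb E\log(1+e^{a\varepsilon_1})\le\log2+0.4a$.

Since $w$ is a function of $A$, the chain rule for information and Cauchy–Schwarz give

$$2I(1)\ge2\sum_iI(X_i;y_i\mid X_1,\dots,X_{i-1})\ge W-\Delta,$$

where

$$\Delta=2k\log2+0.8\sqrt{kW}\le3\sqrt{kT}.$$

The rescaled signal $\sqrt\gamma\,w$ is also admissible in the definition of $\mathcal B$. Hence $e(\gamma)\le\min\{W,\mathcal B/\gamma\}$. If $\mathcal B=bW$ with $b<1$, integrating over $[0,1]$ gives

$$W-\Delta\le Wb\big(1+\log(1/b)\big)\le W\big(1-(1-b)^2/2\big).$$

In all cases, therefore,

$$\mathcal B\ge W-\sqrt{2\Delta W}\ge2H-2k-4k^{1/4}T^{3/4}\geq 2H-6k^{1/4}T^{3/4}.$$

The statement on the ratio follows from Corollary 4.3, since $H^+(\pi)\ge H$. □

## D Proof of Theorem 5.2

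**One code for all scales.** Let $c=3\log m$ and $\nu(B)=e^{-c|B|}$. Define

$$Z(t)=\sum_B\nu(B)e^{-tF(B)},\qquad\psi(x)=\inf_{t\ge0}\{tx+\log Z(t)\}.$$

Applying part 2 of Theorem 4.2 to every multiple of $F$ gives

$$\inf_{t\ge0}\mathcal R_{tF}(A)\ge2\Big(1-\frac4m\Big)\big(\psi(F(A))+c|A|\big)-6|A|\log m.\tag{11}$$

On $[0,\infty)$ the function ψ is nonnegative, nondecreasing and concave. So $\psi\circ F$ is submodular, and

$$Q(B)\propto\nu(B)\,e^{-(1+1/m)\psi(F(B))}$$

belongs to $\mathcal T$.

Markov's inequality gives $\nu\{F\le x\}\le e^{\psi(x)}$. Taking $x$ to be the largest value of $F$ on the set $\{\psi\circ F\le u\}$, we get $\nu\{\psi\circ F\le u\}\le e^u$. The normalizing constant of $Q$ is therefore at most

$$\int_0^\infty\Big(1+\frac1m\Big)e^{-(1+1/m)u}\,e^u\,du=m+1.$$

Consequently,

$$\psi(F(A))+c|A|\ge\Big(1-\frac1m\Big)L_Q(A)-\log(m+1).$$

Insert this in (11), and use $2\log(m+1)\le3|A|\log m$ for $A\neq\emptyset$. This proves the first claim.

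**Comparison with the cone.** By (9) and rotation invariance, $\delta_F(A)$ depends only on $A$. The cone contains every nonnegative multiple of $\partial\Omega_F(w)$, which gives $\delta_F(A)\le\mathcal R_{tF}(A)$.

For the reverse inequality we follow [26]. Let Π be the projection of ε onto the cone. By (9), $\Pi_A=\lambda s^w$ and $\Pi_{V\setminus A}\in\lambda K_{F/A}$ for a random $\lambda\ge0$. Put $u=\|\Pi_A\|$, and define a constant $\lambda_0$ by $\lambda_0\|s^w\|=\mathbb Eu+2$. Let

$$D=\|\varepsilon-\Pi\|,\qquad D_0=\mathrm{dist}(\varepsilon,\lambda_0\partial\Omega_F(w)).$$

The variables $u$, $D$ and $D_0$ are 1-Lipschitz in ε, so each has variance at most 1. By Chebyshev's inequality, there is an outcome at which all three are within 2 of their means.

At that outcome $\lambda\le\lambda_0$. The point $(\lambda_0s^w,\Pi_{V\setminus A})$ then lies in $\lambda_0\partial\Omega_F(w)$ and is within distance 4 of Π. So $D_0\le D+4$ there, and hence $\mathbb ED_0\le\mathbb ED+8$. It follows that

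$$\sqrt{\mathcal R_{\lambda_0^2F}(A)}=\sqrt{\mathbb ED_0^2}\le\sqrt{\delta_F(A)}+9.$$

For the last claim of the theorem, the upper bound is Corollary 4.3. For the lower bound, average the two inequalities over π, using Minkowski's inequality and the same $m$ as in that corollary. □

## E Proof of Theorem 6.1

**Part 1.** The averaging argument is in the spirit of the cost-sharing lower bounds of [27]. Put $R=\mathcal R_\Omega(\pi)$. We may assume $R\le k\log d$.

Let $G$ be the average of $B\mapsto\Omega(1_B)$ over all row and column permutations. It is an invariant penalty. The increment $\gamma=G(A)-G(A\setminus\{a\})$ is the same for every $r\times r$ submatrix $A$ and every entry $a\in A$. By submodularity, (3) and Jensen's inequality,

$$k\gamma\le G(A)\le\sqrt{kR}.\tag{12}$$

Let $S$ be the union of the first $r-1$ rows and the first $r-1$ columns. Every singleton has value at most $G(A)$, so

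$$G(S)\le2rN\sqrt{kR}\le N^{1+o(1)}.$$

Each $a\notin S$ lies in an $r\times r$ submatrix whose other entries are all in $S$. Hence its increment over $S$ is at most γ, and

$$G(B)\le G(S)+\gamma|B|\qquad\text{for all }B\subseteq V\setminus S.$$

Now use the dual formula for the squared distance from Appendix A, with $v=1_B$:

$$R\ge\mathcal R_\Omega(\emptyset)\ge\mathbb E\max_B\{2\varepsilon(B)-|B|-2\Omega(1_B)\}\ge\mathbb E\max_B\{2\varepsilon(B)-|B|-2G(B)\}.$$

The last step holds because the expected maximum is convex in the set function and invariant under permutations. Choosing $B=\{a\notin S:\varepsilon_a>\gamma+1\}$ gives

$$(N-r)^2\,\mathbb P(\varepsilon_1>\gamma+1)\le R+2G(S)\le N^{1+o(1)}.$$

Thus $\gamma^2\ge(2-o(1))\log N$. By (12), $R\ge k\gamma^2\ge(1-o(1))k\log d$.

It remains to check the listed classes. The hypothesis is preserved by sums, and it is immediate for $\Omega^\infty_F$ and for group norms. For $\Omega_F$, write

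$$2\Omega_F(1_B)=\inf_{\eta>0}\Phi(B,\eta),\qquad \Phi(B,\eta)=\sum_{i\in B}1/\eta_i+f(\eta).$$

This is nondecreasing in $B$. Moreover,

$$\Phi(B\cup B',\eta\vee\eta')+\Phi(B\cap B',\eta\wedge\eta')\le\Phi(B,\eta)+\Phi(B',\eta'),$$

as one checks coordinatewise for the sum and on level sets for $f$. Taking infima proves submodularity.

**Part 2.** Let $\rho(B)$ be the number of rows that meet $B$, and let $Q(B)\propto N^{-|B|-\rho(B)}$. Then $Q\in\mathcal T$. Its normalizing constant is

$$\Big(1+\frac{(1+1/N)^N-1}N\Big)^N\le e^2.$$

So $L_Q(A)\le(k+r)\log N+2$. Theorem 4.2 with $m=\lceil\log N\rceil$ gives risk at most $(1+o(1))k\log d$, which matches part 1.

**Part 3.** Here $H(\pi)\le2r\log N\le2k$, so Theorem 5.1 gives $\mathcal B(\pi)=O(k)$. □

## F Proof of Theorem 6.2

**Part 1.** With the truncations of (P2), define

$$G(B)=|B|+\sum_{j=0}^J2^{-j}F_{4^j}(B).$$

Let $w$ have support $A$. Order $A$ by decreasing $|w_i|$, and let $s$ and $x^j$ be the greedy vectors of $G|_A$ and $F_{4^j}|_A$ for this order. By (P1) and (P3),

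$$\partial\Omega_G^\infty(w)\supseteq\{(\mathrm{sign}(w_i)s_i)_{i\in A}\}\times K^\infty_{G/A}.$$

*On the support.* We have $s_i=1+\sum_j2^{-j}x_i^j$, with $0\le x_i^j\le4^j$ and $x^j(A)\le F(A)$. Hence

$$\Big(\sum_j2^{-j}x_i^j\Big)^2\le2\sum_j2^{-j}x_i^j\sum_{l\le j}2^l\le4\sum_jx_i^j,$$

and so $\|s\|^2\le2|A|+8(J+1)F(A)$.

*Off the support.* Let $x\in P(F/A)$. By (P3) and (P2), the vector $(x^j,\min(x,4^j))$ belongs to $P(F_{4^j})$. Since $x^j(A)=F_{4^j}(A)$, (P3) gives $\min(x,4^j)\in P(F_{4^j}/A)$. Summing over $j$,

$$1+\sum_j2^{-j}\min(x,4^j)\in P(G/A).$$

The $i$-th entry of this vector is at least 1, and it is at least $2^{l+1}$ whenever $x_i>4^l$ with $l\le J$. It therefore dominates $\min(\sqrt{x_i},\tau)$, where $\tau=2^{J+1}$. So clipping any element of $K_{F/A}$ to $[-\tau,\tau]$ gives an element of $K^\infty_{G/A}$.

Apply this to the projection of $\varepsilon_{V\setminus A}$ onto $K_{F/A}$, each of whose coordinates lies between 0 and $\varepsilon_i$. We get

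$$\mathrm{dist}^2(\varepsilon_{V\setminus A},K_{G/A}^\infty)\le\mathrm{dist}^2(\varepsilon_{V\setminus A},K_{F/A})+\sum_i(|\varepsilon_i|-\tau)_+^2.$$

By (8), the last sum has expectation at most 1. Combining the two bounds with (2) and Proposition 3.1,

$$\mathcal R^\infty_G(A)\le3|A|+8(J+1)F(A)+\mathbb E\,\mathrm{dist}^2(\varepsilon_{V\setminus A},K_{F/A})+1\le8(J+1)\mathcal R_F(A)+1.$$

**Part 2.** Let $\rho(B)$ count the groups that meet $B$, and let $Q(B)\propto(2^kN)^{-\rho(B)}$. Then $Q\in\mathcal T$, and its normalizing constant is at most $(1+1/N)^N\le e$. Theorem 4.2 with $m=5$ gives $\inf_F\mathcal R_F(\pi)=O(\log N)$.

For the lower bound, let $G$ be any penalty. We may assume $\mathcal R^\infty_G(\pi)\le\log^2N$. For each group $A_j$, put

$$\tau_j=\min_{\emptyset\ne B\subseteq A_j}\frac{G(B)}{\sqrt{|B|}},$$

and let $B_j$ attain the minimum. The vectors $u_j=1_{B_j}/\sqrt{|B_j|}$ are orthonormal, and $\langle s,u_j\rangle\le\tau_j$ for all $s\in K_G^\infty$. Hence

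$$\log^2N\ge\mathcal R_G^\infty(\emptyset)\ge\sum_j\mathbb E(\varepsilon_1-\tau_j)_+^2.$$

A group with $\tau_j\le\sqrt{\log N}$ contributes at least $N^{-1/2-o(1)}$ to this sum. So all but $o(N)$ groups have $\tau_j>\sqrt{\log N}$.

On such a group, number the coordinates $1,\dots,k$ and take $w_i=i^{-1/2}$, with the convention $w_{k+1}=0$. Summation by parts gives

$$\Omega_G^\infty(w)\ge\tau_j\sum_{i=1}^k(w_i-w_{i+1})\sqrt i=\tau_j\sum_{i=1}^k\frac{\sqrt i-\sqrt{i-1}}{\sqrt i}\ge\frac{\tau_j}2\|w\|^2.$$

Since $\|w\|^2\ge\log k$, inequality (3) yields $\mathcal R^\infty_G(A_j)\ge\frac14\log N\,\log k$. Averaging over the groups completes the proof. □
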